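# The Cost of an Unknown Noise Variance in High-Dimensional Model Selection

Claude

*Autonomous unpublished manuscript*

#### Abstract

A model selection criterion has to work without the noise variance. We determine how much signal strength this costs. Consider any finite collection of linear or nonlinear models of covering dimension at most $K\le m/2$, observed through $m$ measurements in white Gaussian noise. For every error probability $\delta\le 1/16$, we characterize the least signal strength that permits selection, up to a constant factor. The formula involves only one Gaussian volume and the corresponding threshold of a selector tuned to the noise level, and we give a criterion that attains it. For linear regression with an arbitrary $m\times N$ matrix, it follows that not knowing the variance costs at most a universal constant times $(\ln N/\delta)^{1/(m-K)}$. This order is attained. As $m\to\infty$, we find the exact worst-case cost of consistent selection. It is the factor $e^{\lambda}$, where $\lambda$ is the limit of $(\ln\ln N)/(m-K)$. Hence every consistency threshold for known variance holds for unknown variance, with the same leading constant, as soon as $m\gg\ln\ln N$. This condition cannot be weakened. The transfer is made by an algorithm that calls the known-variance selector as a black box.

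*Index Terms*—Model selection, unknown noise variance, high-dimensional inference, subset selection, minimax optimality, high signal-to-noise ratio

## I. Introduction

MODEL selection asks which of several competing models produced $m$ noisy measurements. The noise variance $\sigma^2$ is rarely available. A criterion must therefore judge from the same data both which model is true and how large a residual the true model should leave. The Bayesian information criterion (BIC) [1] does this well when the models are fixed and $m$ grows. It overfits when the number $N$ of candidate regressors is large [2], and also when $m$ is fixed and $\sigma\to0$ [3].

Owrang and Jansson [4] addressed both failures with the extended Fisher information criterion (EFIC). For linear regression with $N$ a power of $m$, and under a restricted eigenvalue property, they proved that EFIC is consistent as $\sigma\to0$ and as $m\to\infty$. A scale-invariant variant is given in [5]. Other procedures that dispense with $\sigma$ appear in [6]–[9].

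These results give conditions for particular procedures. They do not say how much must be lost to an oracle that knows $\sigma$. Matching bounds for selection are available over classes of random designs [10], [11]. Penalization handles the unknown variance when the models have at most $K$ regressors and $K\ln(N/K)$ is small compared with $m$ [12].

Beyond that range, the closest earlier work is negative. Verzelen [13] showed that $\sigma$ cannot then be estimated consistently, and that not knowing $\sigma$ and the sparsity can inflate the prediction risk by a factor exponential in $K\ln(N/K)/m$; see also [14]. For detection, an unknown variance is already costly when $K\ln N\gg\sqrt m$ [15].

In this paper, we show that selection behaves very differently. No eigenvalue condition and no relation between $m$ and $N$ is assumed.

1. Theorem 1 gives the optimal signal strength for each individual problem, linear or not, up to a constant factor. It holds at every sample size.
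2. Theorem 2 bounds the cost of the unknown noise by $C(\ln|\mathcal J|/\delta)^{1/(m-K)}$, where $|\mathcal J|$ is the number of models. A union bound over the models would have $|\mathcal J|$ in place of $\ln|\mathcal J|$.
3. For linear regression, Theorem 3 converts any known-variance selector into an unknown-variance one, at an asymptotic cost of $(\ln N)^{1/(m-K)}$ with no further constant.
4. Theorem 4 shows that both bounds are attained.

Several tools are borrowed. Discounting a fit whose coefficients are too weak is the idea behind KL-BSS [16]. We use randomized smoothing [17]. Section IV selects on one part of the data and measures the residual on another, as in refitted cross-validation [18], with the split made by adding noise [19], [20]. Section V uses random spherical codes [21].

The letters $c$ and $C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on the covering constant $D$ of Section II-A. For linear regression they are therefore universal. Further notation is listed below.

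| Symbol | Meaning |
| :---: | :---: |
| $\mathcal J$, $\mathcal S$ | the competing models, the true model |
| $\Pr_{\boldsymbol\mu,\sigma}$ | probability when $\mathbf y\sim\mathcal N(\boldsymbol\mu,\sigma^2\mathbf I)$ |
| $B(\mathbf u,r)$, $5B$ | an open Euclidean ball, its concentric fivefold enlargement |
| $\Phi$ | the standard normal distribution function |

## II. Generalized Model Selection

Let $2\le|\mathcal J|<\infty$. Under hypothesis $\mathscr H_{\mathcal I}$,

$$
\mathscr H_{\mathcal I}:\ \mathbf y=\boldsymbol\mu+\sigma\boldsymbol\epsilon,\qquad \boldsymbol\mu\in\mathcal M_{\mathcal I},\quad \mathcal I\in\mathcal J, \tag{1}
$$

where $\boldsymbol\epsilon\sim\mathcal N(\mathbf 0,\mathbf I_m)$ and $\sigma>0$. The set $\mathcal M_{\mathcal I}\subset\mathbb R^m$ consists of the noise-free measurements of model $\mathcal I$, written $s(\mathbf x_{\mathcal I})$ in [4]. Each model carries an arbitrary *strength function* $b_{\mathcal I}:\mathcal M_{\mathcal I}\to(0,\infty]$.

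In *linear regression*, $\mathcal J$ consists of the subsets of $\{1,\dots,N\}$ with at most $K$ elements, $N\ge2$. The submatrices $\mathbf A_{\mathcal I}$ of the known matrix $\mathbf A\in\mathbb R^{m\times N}$ have full column rank, and

$$
\mathcal M_{\mathcal I}=\{\mathbf A_{\mathcal I}\mathbf x_{\mathcal I}: x_i\ne0\text{ for all }i\in\mathcal I\},\qquad b_{\mathcal I}(\mathbf A_{\mathcal I}\mathbf x_{\mathcal I})=\min_{i\in\mathcal I}|x_i|, \tag{2}
$$

with $\mathcal M_\emptyset=\{\mathbf 0\}$ and $b_\emptyset=\infty$.

Fix $0<\delta\le1/16$. We compare three kinds of procedures, each possibly randomized. A procedure is *reliable at level* $\gamma>0$ if it returns $\mathcal S$ with probability at least $1-\delta$, for every $\mathcal S\in\mathcal J$ and $\boldsymbol\mu\in\mathcal M_{\mathcal S}$, in the following cases.

- A *criterion* $\hat{\mathcal I}(\mathbf y)$ must do so whenever $b_{\mathcal S}(\boldsymbol\mu)\ge\gamma\sigma$.
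- A *tuned selector* $\phi(\mathbf y,t)$ must do so whenever $\sigma\le t$ and $b_{\mathcal S}(\boldsymbol\mu)\ge\gamma t$.
- An *oracle* $\psi(\mathbf y,t)$ must do so whenever $\sigma=t$ and $b_{\mathcal S}(\boldsymbol\mu)\ge\gamma t$.

Let $\gamma^*$, $\gamma_{\rm tu}$ and $\gamma_{\rm or}$ be the infima of the levels at which such procedures exist. Then $\gamma_{\rm or}\le\gamma_{\rm tu}\le\gamma^*$. Our aim is to determine $\gamma^*$. The benchmark for general models is $\gamma_{\rm tu}$. For linear regression, Corollary 2 shows that $\gamma_{\rm tu}$ and $\gamma_{\rm or}$ agree up to a constant.

### A. Dimension of the Models

We make one assumption throughout.

**Covering property:** There are an integer $K\le m/2$ and a constant $D\ge1$ such that, for all $\mathcal I$ and $0<r\le R$, the part of $\mathcal M_{\mathcal I}$ in any ball of radius $R$ can be covered by $D^m(R/r)^K$ balls of radius $r$.

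For (2) with $K\le m/2$, this holds with $D=2$ for every $\mathbf A$. The restriction $K\le m/2$ is needed for identifiability in any case when $N\geq 2K$. Nonlinear examples include the models $f(\mathbf A_{\mathcal I}\mathbf x_{\mathcal I})$, where $f$ acts entrywise and $1\le f'\le\Lambda$. For these, $D=\sqrt{6\Lambda}$.

### B. The Volume of the Wrong Models

Put $\theta=\sqrt{1+\ln(1/\delta)/m}$. For $\beta,t>0$, surround each model by a tube whose width follows the strength function:

$$
T_{\mathcal I}(\beta,t)=\bigcup_{\mathbf u\in\mathcal M_{\mathcal I}}B\big(\mathbf u,\sqrt m\,\tau(\mathbf u)\big),\qquad \tau(\mathbf u)=\min\Big\{t,\frac{\theta\, b_{\mathcal I}(\mathbf u)}{\beta}\Big\}. \tag{3}
$$

The largest expected number of wrong tubes that contain the data is

$$
V(\beta)=\sup\ \sum_{\mathcal I\ne\mathcal S}\Pr\nolimits_{\boldsymbol\mu,t}\{\mathbf y\in T_{\mathcal I}(\beta,t)\}. \tag{4}
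$$

The supremum is over $\mathcal S$, $\boldsymbol\mu\in\mathcal M_{\mathcal S}$ and $t$ with $b_{\mathcal S}(\boldsymbol\mu)\ge\beta t$. We will show that $\gamma^*$ has the order of

$$
\Gamma=\inf_{\beta>\gamma_{\rm tu}}\ \beta\Big(1+\frac{V(\beta)}{\delta}\Big)^{1/(m-K)}. \tag{5}
$$

By the Vitali covering lemma [22], the balls in (3) contain a countable disjoint family $B_i=B(\mathbf u_i,\sqrt m\,\tau_i)$ such that the ball around any $\mathbf u\in\mathcal M_{\mathcal I}$ meets some $B_i$ with $\tau(\mathbf u)\le2\tau_i$. We call these the *Vitali balls* of the tube. They satisfy

$$
\bigcup_iB_i\subset T_{\mathcal I}(\beta,t)\subset\bigcup_i5B_i. \tag{6}
$$

### C. The Proposed Criterion

Take a tuned selector $\phi$ that is reliable at level $\beta$, and a number $\kappa\ge1$. Call $\mathbf u\in\mathcal M_{\mathcal I}$ *admissible* if

$$
5\kappa\beta\,\|\mathbf y-\mathbf u\|_2<\theta\sqrt m\,b_{\mathcal I}(\mathbf u). \tag{7}
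$$

Thus a fit counts only if its strength is large compared with its own residual. Let $g(\mathcal I)$ be the infimum of $\|\mathbf y-\mathbf u\|_2$ over the admissible $\mathbf u\in\mathcal M_{\mathcal I}$, and let $\hat g=\min_{\mathcal I}g(\mathcal I)$. No penalty for the number of models is added.

By Lemma 3 in the Appendix, we can fix $c_0\in(0,1]$, depending only on $D$, such that for all $\mathcal I$, $\boldsymbol\mu$ and $\sigma$,

$$
\Pr\nolimits_{\boldsymbol\mu,\sigma}\{\operatorname{dist}(\mathbf y,\mathcal M_{\mathcal I})<c_0\sigma\sqrt m\}\le(4e)^{-m}. \tag{8}
$$

Let $\hat t$ be the smallest integer power of two that is at least $8\kappa\hat g/(c_0\sqrt m)$. Let $\tilde\phi(\mathbf y,t)$ be the most probable value, for fixed $\mathbf y$, of $\phi(\mathbf y+t\mathbf w,2t)$ with $\mathbf w\sim\mathcal N(\mathbf 0,\mathbf I)$. The criterion is

$$
\hat{\mathcal I}=\begin{cases}\arg\min_{\mathcal I}g(\mathcal I),&\ln(1/\delta)\ge m,\\ \tilde\phi(\mathbf y,\hat t),&\ln(1/\delta)<m.\end{cases} \tag{9}
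$$

Ties and undefined cases are resolved in any fixed way.

## III. Performance Analysis of the Criterion

### A. Deterministic Conditions for Correct Selection

The main danger is a wrong admissible fit with a very small residual. Given the true $\boldsymbol\mu$, let $E_{\mathcal I}$ be the set of $\mathbf y$ for which some admissible $\mathbf u\in\mathcal M_{\mathcal I}$ has $\kappa\|\mathbf y-\mathbf u\|_2<\|\mathbf y-\boldsymbol\mu\|_2$.

**Lemma 1.** *Suppose that $b_{\mathcal S}(\boldsymbol\mu)\ge100\kappa\beta\sigma/c_0$, that $0<\|\boldsymbol\epsilon\|_2\le2\theta\sqrt m$, and that $\mathbf y\notin E_{\mathcal I}$ for all $\mathcal I\ne\mathcal S$.*

*(i) If $\ln(1/\delta)\ge m$, then $\mathcal S$ is the only minimizer of $g$.*

*(ii) If $\ln(1/\delta)<m$ and $\operatorname{dist}(\mathbf y,\mathcal M_{\mathcal S})\ge c_0\sigma\sqrt m$, then $8\sigma\le\hat t\le b_{\mathcal S}(\boldsymbol\mu)/(2\beta)$.*

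*Proof.* Write $R=\|\mathbf y-\boldsymbol\mu\|_2\le2\theta\sigma\sqrt m$. Then $\boldsymbol\mu$ satisfies (7), so $g(\mathcal S)\le R$. For $\mathcal I\ne\mathcal S$ we have $g(\mathcal I)\ge R/\kappa$, because $\mathbf y\notin E_{\mathcal I}$.

For (i), suppose that some $\mathcal I\ne\mathcal S$ has an admissible $\mathbf u$ with $\|\mathbf y-\mathbf u\|_2\le2R$. Since $\kappa\|\mathbf y-\mathbf u\|_2\ge R$, (7) shows that both $b_{\mathcal I}(\mathbf u)$ and $b_{\mathcal S}(\boldsymbol\mu)$ exceed $5\beta R/(\theta\sqrt m)$. Lemma 2-(i) gives

$$
\|\mathbf u-\boldsymbol\mu\|_2\ge\frac{5R\sqrt{\ln(1/\delta)}}{\theta\sqrt m}\ge\frac{5R}{\sqrt2}>3R,
$$

which contradicts the triangle inequality. Hence $g(\mathcal I)\ge2R>g(\mathcal S)$.

For (ii), both $g(\mathcal S)$ and $R$ are at least $c_0\sigma\sqrt m$. Thus $\kappa\hat g\ge c_0\sigma\sqrt m$ and $\hat t\ge8\sigma$. Also $\hat g\le R\le2\sqrt2\,\sigma\sqrt m$, so $\hat t\le50\kappa\sigma/c_0\le b_{\mathcal S}(\boldsymbol\mu)/(2\beta)$. $\square$

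### B. The Optimal Signal Strength

**Theorem 1.** *Under the covering property, for every $m$, $\mathcal J$ and $0<\delta\le1/16$,*

$$
c\,\Gamma\le\gamma^*\le C\,\Gamma .
$$

*More precisely, if $\phi$ is reliable at level $\beta$ and $\kappa\ge C_1(1+V(\beta)/\delta)^{1/(m-K)}$, then (9) is reliable at level $100\kappa\beta/c_0$. Here $C_1$ depends only on $D$.*

*Proof.* We first analyze (9) and then show that no criterion does better.

*Sufficiency.* Let $b_{\mathcal S}(\boldsymbol\mu)\ge100\kappa\beta\sigma/c_0$. Gaussian concentration gives $\Pr\{\|\boldsymbol\epsilon\|_2>\sqrt m+\sqrt{2x}\}\le e^{-x}$. Taking $x=\ln(4/\delta)\le\frac32\ln(1/\delta)$ and using the Cauchy–Schwarz inequality,

$$
\Pr\{\|\boldsymbol\epsilon\|_2>2\theta\sqrt m\}\le\delta/4. \tag{10}
$$

The value $t=3\sigma$ is allowed in (4). Lemma 4 therefore yields

$$
\sum_{\mathcal I\ne\mathcal S}\Pr\nolimits_{\boldsymbol\mu,\sigma}(E_{\mathcal I})\le C^m\kappa^{-(m-K)}V(\beta)\le\delta/4
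$$

for a large enough $C_1$, because $m\le2(m-K)$. If $\ln(1/\delta)\ge m$, Lemma 1-(i) finishes the proof.

Otherwise, the event in (8) with $\mathcal I=\mathcal S$ has probability at most $\delta/4$. Outside these three events, Lemma 1-(ii) places $\hat t$ among the powers of two in $[8\sigma,b_{\mathcal S}(\boldsymbol\mu)/(2\beta)]$. By Lemma 2-(ii), the probability that $\tilde\phi(\mathbf y,t)\ne\mathcal S$ for at least one such $t$ is at most

$$
\sum_{j\ge0}\delta^{4\cdot4^j}\le\delta/4 .
$$

The total error probability is at most $\delta$. Taking the infimum over $\beta$ gives $\gamma^*\le C\Gamma$.

*Necessity.* Let a criterion $\hat{\mathcal I}$ be reliable at level $\gamma$, and put $\beta=2\gamma>\gamma_{\rm tu}$. Fix $\mathcal S$, $\boldsymbol\mu$ and $t$ as in (4), and let $B_i$ be the Vitali balls of $T_{\mathcal I}(\beta,t)$.

We have $b_{\mathcal I}(\mathbf u_i)\ge\beta\tau_i/\theta$. So the criterion returns $\mathcal I$ with probability at least $1-\delta$ under $\Pr_{\mathbf u_i,s}$, for every $s\le\tau_i/\theta$. Lemma 5, (6) and the disjointness of the $B_i$ give

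$$
\Pr\nolimits_{\boldsymbol\mu,t}\{\mathbf y\in T_{\mathcal I}(\beta,t)\}\le C^m\sum_i\Pr\nolimits_{\boldsymbol\mu,2t}\{\mathbf y\in B_i,\ \hat{\mathcal I}=\mathcal I\}\le C^m\Pr\nolimits_{\boldsymbol\mu,2t}\{\hat{\mathcal I}=\mathcal I\}.
$$

Since $b_{\mathcal S}(\boldsymbol\mu)\ge\gamma\cdot2t$, the last probabilities sum to at most $\delta$ over $\mathcal I\ne\mathcal S$. Therefore

$$
V(2\gamma)\le C^m\delta. \tag{11}
$$

It follows that $\Gamma\le2\gamma(1+C^m)^{2/m}\le C'\gamma$. $\square$

Theorem 1 says that an unknown noise level creates only one new obstruction. A criterion has to award part of every tube to the model inside it, and the wrong tubes together may have too much volume.

### C. The Cost for a Fixed $m$

Counting the models gives only $V\le|\mathcal J|$. However, a reliable tuned selector forces tubes of similar width to have little overlap. What accumulates in $V$ is then the number of widths.

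**Theorem 2.** *Under the covering property, $V(\beta)\le C^m\ln|\mathcal J|$ for all $\beta>2\gamma_{\rm tu}$. Consequently,*

$$
\gamma_{\rm tu}\le\gamma^*\le C\,\gamma_{\rm tu}\Big(\frac{\ln|\mathcal J|}{\delta}\Big)^{1/(m-K)}. \tag{12}
$$

*Proof.* Let $\phi$ be reliable at level $\beta/2$, and fix $\boldsymbol\mu$ and $t$. Sort the Vitali balls of all the tubes into groups $j=0,1,\dots$, according to $2^{-j-1}t<\tau_i\le2^{-j}t$. Put $t_j=2^{-j}t/\theta$.

A ball of model $\mathcal I$ in group $j$ satisfies $\tau_i/\theta\le t_j$ and $b_{\mathcal I}(\mathbf u_i)\ge\beta t_j/2$. So Lemma 5 applies to it with the rule $\phi(\cdot,t_j)$. Within one group, the events $\{\mathbf y\in B_i,\ \phi(\mathbf y,t_j)=\mathcal I\}$ are disjoint over all pairs $(\mathcal I,i)$. Hence the probabilities $\Pr_{\boldsymbol\mu,t}(5B_i)$ in one group sum to at most $C^m$.

Let $J=\lceil\log_2|\mathcal J|\rceil$. For each model, the enlarged balls in the groups $j\ge J$ lie within distance $5\cdot2^{-J}t\sqrt m$ of $\mathcal M_{\mathcal I}$. By Lemma 3, their union has probability at most $C^m/|\mathcal J|$. By (6), $V(\beta)\le C^m(J+1)$, which proves the first claim. Theorem 1 then gives (12). $\square$

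In particular, one may use $\kappa=C(\ln|\mathcal J|/\delta)^{1/(m-K)}$ in (9) for $\beta>2\gamma_{\rm tu}$, without computing $V$. The bound (12) covers both limits studied in [4]. For fixed $m$, it limits the extra signal strength needed as $\delta\to0$. For $m\ge\ln(\ln|\mathcal J|/\delta)$, the cost is a constant.

## IV. Computing a Selection for Linear Regressions

Criterion (9) searches over all models, and its constants are large. For linear regression we now remove both drawbacks as $m\to\infty$. Let $\boldsymbol\Pi^\perp_{\mathcal I}$ be the orthogonal projection onto the null space of $\mathbf A_{\mathcal I}^T$, and let $\psi$ be any oracle.

**Algorithm 1** (parameters $\kappa>1$ and $0<\alpha<1$; put $\rho=\kappa^{-2}$).

1. For each integer $j$, put $\sigma_j=e^{j/\sqrt m}$, $t_j=\kappa\sigma_j$ and $s_j^2=t_j^2-\sigma_j^2$.
2. Draw $\mathbf w_j\sim\mathcal N(\mathbf 0,\mathbf I)$. Set $\mathbf z_j=\mathbf y+s_j\mathbf w_j$, $\mathcal I_j=\psi(\mathbf z_j,t_j)$ and $d_j=m-|\mathcal I_j|$.
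3. Accept $j$ if $(1-\alpha)d_j\le\|\boldsymbol\Pi^\perp_{\mathcal I_j}\mathbf v\|_2^2\le(1+\alpha)d_j$ for each of
$$
\mathbf v=\frac{\mathbf y}{\sigma_j},\qquad \mathbf v=\frac{\mathbf z_j}{t_j},\qquad \mathbf v=\frac{\mathbf y-\rho\mathbf z_j}{\sqrt\rho\,s_j}. \tag{13}
$$
4. Return $\mathcal I_j$ for the smallest accepted $j$, or $\emptyset$ if there is none.

Almost surely every model leaves a nonzero residual, so the accepted indices are bounded below.

If $\sigma$ lies in $[\sigma_-,\sigma_+]$, for example in the range of the number format, only the $\sigma_j\in[\sigma_-/3,\sigma_+]$ are needed. The algorithm then makes $\mathrm O(\sqrt m\ln(3\sigma_+/\sigma_-))$ calls to $\psi$ and as many least-squares fits. The following bound does not depend on that range.

**Theorem 3.** *Fix $1<\kappa'<\kappa$. There are constants $c_1,c,C$, depending only on $\kappa$ and $\kappa'$, with the following property. Let $\mathbf A$ be arbitrary, let $K\le m/2$, and let the oracle $\psi$ be reliable at level $\gamma$. Put $\alpha=c_1\min\{1,\sqrt{\ln(1/\delta)/m}\}$. Whenever $b_{\mathcal S}(\boldsymbol\mu)\ge\kappa\gamma\sigma$, Algorithm 1 obeys*

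$$
\Pr\{\hat{\mathcal I}\ne\mathcal S\}\le C\delta^c+Ce^{-cm}+\frac{C\ln|\mathcal J|}{(\kappa')^{m-K}}. \tag{14}
$$

*Proof.* We show that a guess $\sigma_j$ close to $\sigma$ is accepted and gives $\mathcal S$. We then rule out the smaller guesses in three ranges.

Choose $\eta\in(0,1/4]$ with $e^{5\eta}\le\kappa/\kappa'$, and put $c_2=(1-\rho)(1-e^{-2})$. Take $c_1=\min\{\eta,c_2/24\}$, and write $\omega=\alpha\sqrt m$. We may assume that $\omega$, and hence $m$, exceeds a large constant, since otherwise (14) is trivial for a large $C$. Note that $e^{-c\omega^2}$ is bounded by terms of the form $\delta^{c'}+e^{-c'm}$. We use the standard bound

$$
\Pr\{|\chi_d^2-d|\ge xd\}\le2e^{-dx^2/8},\qquad0\le x\le1. \tag{15}
$$

Let $j_0$ be the largest index with $\sigma_{j_0}\le\sigma$, and write $j=j_0-i$ with $i\ge0$.

*Guesses close to $\sigma$.* Let $i<2\omega/c_2$. Then $b_{\mathcal S}(\boldsymbol\mu)\ge\gamma t_j$ and $\mathbf z_j\sim\mathcal N(\boldsymbol\mu,vt_j^2\mathbf I)$, where

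$$
0\le v-1\le e^{2(i+1)/\sqrt m}-1\le12\alpha/c_2\le1/2 .
$$

The likelihood ratio of this law with respect to $\mathcal N(\boldsymbol\mu,t_j^2\mathbf I)$ has second moment

$$
\big(1-(v-1)^2\big)^{-m/2}\le e^{m(v-1)^2}\le\delta^{-1/4}.
$$

By the Cauchy–Schwarz inequality, $\Pr\{\mathcal I_j\ne\mathcal S\}\le\delta^{3/8}$. There are at most $C\sqrt{\ln(1/\delta)}$ such indices. So all of them give $\mathcal I_j=\mathcal S$, except with probability $C\delta^{1/4}$.

At $j=j_0$, apply $\boldsymbol\Pi^\perp_{\mathcal S}$ to the vectors in (13). The results are centered isotropic Gaussian vectors in a space of dimension $m-|\mathcal S|$. Their variances lie in $[1,e^{2/\sqrt m}]\subset[1,1+\alpha/4]$. By (15), $j_0$ is accepted except with a further probability $6e^{-c\omega^2}$. It remains to show that no index with $i\ge2\omega/c_2$ is accepted.

*Guesses with $i\ge2\omega/c_2$ and $\sigma_j>\sigma/m$.* Condition on $\mathbf z_j$ and on any randomness in this call to $\psi$. This fixes $\mathcal I_j$ and $d_j\ge m/2$. The conditional law of $\mathbf y$ is

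$$
\mathcal N(\mathbf z_j-\mathbf h_j,\ \rho_js_j^2\mathbf I),\qquad \rho_j=\frac{\sigma^2}{\sigma^2+s_j^2},\quad \mathbf h_j=(1-\rho_j)(\mathbf z_j-\boldsymbol\mu). \tag{16}
$$

The third vector in (13) thus has conditional variance $\rho_j/\rho$ in each coordinate. With $x=\min\{1,i/\sqrt m\}\ge2\alpha/c_2$,

$$
\frac{\rho}{\rho_j}=\rho+(1-\rho)\frac{\sigma_j^2}{\sigma^2}\le1-c_2x .
$$

A noncentral Chi-square variable is stochastically larger than the central one. The acceptance probability is therefore at most

$$
\Pr\{\chi^2_{d_j}\le(1-c_2x/2)d_j\}\le2e^{-c\min\{m,i^2\}},
$$

whichever model was selected. This range has at most $1+\sqrt m\ln m$ indices. Their total contribution is at most $Ce^{-c\omega^2}+Ce^{-cm}$.

*Guesses with $\sigma/(16|\mathcal J|)<\sigma_j\le\sigma/m$.* Here $1-\rho_j\le\kappa^2/m^2\le1/2$. The entries of $\mathbf h_j$ are independent centered Gaussians with variance $(1-\rho_j)s_j^2\le\kappa^2t_j^2/m^2$. So $\|\mathbf h_j\|_2\le\eta t_j\sqrt{m/2}$, except with probability $\kappa^{-m}$.

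Condition as before. Suppose that this bound holds and that the second vector in (13) passes its test. Then $\boldsymbol\nu=\boldsymbol\Pi^\perp_{\mathcal I_j}(\mathbf z_j-\mathbf h_j)$ satisfies

$$
\|\boldsymbol\nu\|_2^2\ge(1-\alpha-2\eta)\,t_j^2d_j .
$$

For $\mathbf e\sim\mathcal N(\boldsymbol\nu,v\mathbf I_d)$, Markov's inequality applied to $\exp\{-(1-\rho)\|\mathbf e\|_2^2/(2\rho v)\}$ gives

$$
\Pr\{\|\mathbf e\|_2^2\le R\}\le\rho^{d/2}\exp\Big\{\frac{1-\rho}{2v}\Big(\frac R\rho-\|\boldsymbol\nu\|_2^2\Big)\Big\}.
$$

By (16), we may use this with $\mathbf e=\boldsymbol\Pi^\perp_{\mathcal I_j}\mathbf y$, $R=(1+\alpha)\rho t_j^2d_j$ and $v=\rho_js_j^2\ge(1-\rho)t_j^2/2$. The first vector in (13) then passes with conditional probability at most $(e^{4\eta}/\kappa)^{d_j}$.

Each index in this range is thus accepted with probability at most $2e^{-\eta m/2}(\kappa')^{-(m-K)}$. There are at most $C\sqrt m\ln|\mathcal J|$ of them, which gives the last term of (14).

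*Guesses with $\sigma_j\le\sigma/(16|\mathcal J|)$.* If any of these is accepted, then some $\mathcal I$ has

$$
\|\boldsymbol\Pi^\perp_{\mathcal I}\mathbf y\|_2\le\frac{\sigma\sqrt{2d}}{16|\mathcal J|},\qquad d=m-|\mathcal I|.
$$

By the volume bound (19), this has probability at most $(\sqrt{2e}/(16|\mathcal J|))^d\le2^{-m}/|\mathcal J|$ for each $\mathcal I$. Boole's inequality completes the proof. $\square$

Since $\ln|\mathcal J|\le K\ln(N+1)$, we obtain the following.

**Corollary 1.** *Consider any sequence of linear regressions with $m\to\infty$, $K\le m/2$ and*

$$
\limsup\frac{\ln\ln N}{m-K}\le\lambda<\infty .
$$

*Suppose that the error probability of an oracle at levels $\gamma_m$ tends to zero. Then, for every $\kappa>e^\lambda$, the error probability of Algorithm 1 at levels $\kappa\gamma_m$ tends to zero. If $\ln\ln N=\mathrm o(m)$, every $\kappa>1$ is allowed.*

The proof also shows that the selected guess satisfies $e^{-C\alpha}\le\sigma_j/\sigma\le1$, outside the event bounded in (14). So the variance is estimated as well. This does not conflict with [13], where the coefficients may be arbitrarily weak. Taking for $\psi$ the Lasso with a regularization parameter proportional to $t$ gives a way of choosing that parameter without $\sigma$, a problem raised in [4].

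**Corollary 2.** *For linear regression with $K\le m/2$, we have $\gamma_{\rm tu}\le C\gamma_{\rm or}$. Hence, for every matrix $\mathbf A$ and every $0<\delta\le1/16$,*

$$
\gamma_{\rm or}\le\gamma^*\le C\,\gamma_{\rm or}\Big(\frac{\ln N}{\delta}\Big)^{1/(m-K)}. \tag{17}
$$

*Proof.* Let $\psi$ be reliable at level $\gamma$. We first reduce its error probability. If $\mathbf z\sim\mathcal N(\boldsymbol\mu,t^2\mathbf I)$ and $\mathbf w_1,\dots,\mathbf w_n$ are independent standard Gaussian vectors with average $\bar{\mathbf w}$, then the vectors $\mathbf z+t\sqrt n(\mathbf w_i-\bar{\mathbf w})$ are independent $\mathcal N(\boldsymbol\mu,nt^2\mathbf I)$. A plurality vote of $\psi$ over them is an oracle $\psi_n$ with error at most $2^n\delta^{n/2}\le\delta^{n/4}$ at level $\sqrt n\gamma$.

Now let $\sigma\le t$ and $b_{\mathcal S}(\boldsymbol\mu)\ge4\sqrt n\gamma t$. Add $\mathcal N(\mathbf 0,t^2\mathbf I)$ noise to $\mathbf y$, so that its noise level lies in $[t,2t]$.

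If $m>C_2\ln(1/\delta)$, run Algorithm 1 with $\psi_n$ and $\kappa=2$ on the guesses in $[t/3,2t]$. The last two ranges in the proof of Theorem 3 are then not needed. The error is at most $C\delta^{cn/4}+Ce^{-cm}$, which is at most $\delta$ for large universal $C_2$ and $n$.

If $m\le C_2\ln(1/\delta)$, apply $\psi_n(\cdot,2t)$ directly. The density of the data is at most $2^m$ times that of $\mathcal N(\boldsymbol\mu,4t^2\mathbf I)$. The error is at most $2^m\delta^{n/4}\le\delta$ for a large universal $n$.

This proves the first claim. Then (17) follows from (12), because $K^{1/(m-K)}\le2$. $\square$

## V. Worst-Case Designs

The term $\ln\ln N$ may look like a by-product of the proofs. We now show that it is necessary, together with the constant $e^\lambda$.

**Theorem 4.** *Let $K=1$.*

*(i) For every $m\ge2$ and $N\ge24^m$, there is a matrix with $\gamma_{\rm tu}<\infty$ such that, for all $0<\delta\le1/16$,*

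$$
\gamma^*\ge c\,\gamma_{\rm tu}\Big(\frac{\ln N}\delta\Big)^{1/(m-1)}.
$$

*(ii) Let $\lambda>0$ and $1\le\kappa<e^\lambda$. There are matrices with $(\ln\ln N)/m\to\lambda$ on which an oracle has vanishing error probability at level $1$, while, for large $m$, every criterion has maximal error probability above $1/2$ at level $\kappa$.*

*Proof.* Both constructions place many lines at each of many angular resolutions.

*Part (i).* Let $W_0=\emptyset$, and let $W_1\subset W_2\subset\cdots$ be maximal $8^{-\ell}$-separated subsets of the unit ball of $\mathbb R^{m-1}$. Comparing volumes gives

$$
8^{\ell(m-1)}\le|W_\ell|\le(3\cdot8^\ell)^{m-1}.
$$

The columns of layer $\ell$ are the vectors $8^\ell(1,\mathbf p)$ with $\mathbf p\in W_\ell\setminus W_{\ell-1}$. There are at least $\frac12 8^{\ell(m-1)}$ of them. Take the first $N$ columns in order of layer. The number $L\ge1$ of complete layers satisfies $\ln N\le6mL$.

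Consider a column $\mathbf a$ of layer $\ell$ and another column with direction $(1,\mathbf p')$ and layer at most $\ell$. The map $(y_1,\mathbf y')\mapsto\mathbf y'-y_1\mathbf p'$ has norm at most $\sqrt2$. It vanishes on the second column and sends $\mathbf a$ to a vector of norm at least one. Hence the sets $\{x\mathbf a:|x|\ge1\}$ are at least $1/\sqrt2$ from each other and from the origin. By (10), selecting the nearest of these sets or the origin, after scaling by $\gamma t$, shows that

$$
\gamma_{\rm tu}\le6\theta\sqrt m .
$$

Next let $\beta\ge\theta\sqrt m$, and take $\boldsymbol\mu=\mathbf 0$ and $t=1$ in (4). Put $x_\ell=\theta\sqrt m/(2\cdot8^\ell\beta)$. The tube of a column of layer $\ell$ contains a cylinder of radius $\sqrt m\,x_\ell$ around the segment $\sqrt m\le\|\mathbf u\|_2\le2\sqrt m$ of its line. This cylinder has volume at least $x_\ell^{m-1}$ and lies in $B(\mathbf 0,3\sqrt m)$. Summing over the columns,

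$$
V(\beta)\ge c^mL\,(\theta\sqrt m/\beta)^{m-1}.
$$

Suppose that a criterion is reliable at level $\gamma$. It is then reliable at level $\beta/2$ for $\beta=\max\{2\gamma,\theta\sqrt m\}$. By (11),

$$
\beta\ge c\,\theta\sqrt m\,(\ln N/\delta)^{1/(m-1)} .
$$

If $\beta=2\gamma$, this is the claim. Otherwise $(\ln N/\delta)^{1/(m-1)}\le1/c$, and the claim follows from $\gamma\ge\gamma_{\rm tu}$.

*Part (ii), construction.* Choose $0<\eta<1$ with $\kappa e^{2\eta}<e^\lambda$, and let $m$ be large. Put $L=\lceil e^{\lambda m}\rceil$ and, for $1\le\ell\le L$,

$$
r_\ell=m^{10\ell},\qquad n_\ell=\big\lceil(e^{-\eta}r_\ell/\sqrt m)^{m-1}\big\rceil .
$$

We choose $n_\ell$ unit vectors $\mathbf v$ in layer $\ell$ and use $r_\ell\mathbf v$ as columns. Then $(\ln\ln N)/m\to\lambda$.

The squared sine of the angle between a fixed line and a uniformly random line has the $\mathrm{Beta}(\frac{m-1}2,\frac12)$ law. So the sine is at most $x$ with probability at most $x^{m-1}$.

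Given the earlier layers, draw $2n_\ell$ independent uniform unit vectors. For each drawn $\mathbf v$, let $p(\mathbf v)$ be the probability that $\mathbf y=(r_\ell-2m)\mathbf v+\boldsymbol\epsilon$ violates

$$
\mathbf v^T\mathbf y>|\mathbf v'^T\mathbf y|\quad\text{for all other drawn }\mathbf v'. \tag{18}
$$

If $\|\boldsymbol\epsilon\|_2\le e^{\eta/3}\sqrt m$, the angle between $\mathbf y$ and $\mathbf v$ is acute and has sine at most $e^{\eta/2}\sqrt m/r_\ell$. Hence

$$
\mathbb E\,p(\mathbf v)\le\Pr\{\|\boldsymbol\epsilon\|_2>e^{\eta/3}\sqrt m\}+4e^{-\eta(m-1)/2}\le e^{-2c_\eta m}
$$

for some $c_\eta>0$. The probability that $\mathbf v$ has sine below $m^2/r_\ell$ with some line of an earlier layer is at most $2n_{\ell-1}(m^2/r_\ell)^{m-1}\le4m^{-8(m-1)}$. By Markov's inequality, some draw contains $n_\ell$ vectors that avoid this event and have $p(\mathbf v)\le e^{-c_\eta m}$. Keep those.

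Two kept lines of layer $\ell$ have sine at least $1/r_\ell$, since otherwise $p(\mathbf v)\ge\Phi(-1)$. Consequently, two lines of layers at most $\ell$, not both of layer $\ell$, have sine at least $m^2/r_\ell$.

*Part (ii), the oracle.* Rescale so that $\sigma=1$. The oracle finds the largest $\ell\le L$ with $r_\ell\le\|\mathbf y\|_2+m$. It returns the nearest line of layer at most $\ell$, or $\emptyset$ if there is no such $\ell$.

Suppose that $\|\boldsymbol\epsilon\|_2\le m$. The empty model is then recovered. Otherwise, by symmetry, let $\boldsymbol\mu=r\mathbf v$ with $\mathbf v$ in layer $\ell_0$ and $r\ge r_{\ell_0}$. Then $\ell\ge\ell_0$ and $r\ge r_\ell-2m$. A line whose sine with $\mathbf v$ is at least $m^2/r_\ell$ is more than $2m$ from $\boldsymbol\mu$, so it is not selected.

Only lines of layer $\ell_0$ remain. They are excluded by (18), which persists when a positive multiple of $\mathbf v$ is added to $\mathbf y$. The error probability is at most $e^{-c_\eta m}+\Pr\{\|\boldsymbol\epsilon\|_2>m\}\to0$.

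*Part (ii), the lower bound.* Suppose that a criterion has error at most $1/2$ at level $\kappa$. Let $q_{\mathbf v}(\mathbf y)$ be its probability of selecting the column $r_\ell\mathbf v$. The pairs $\boldsymbol\mu=x\mathbf v$, $\sigma=1/(\kappa r_\ell)$ with $1\le x\le1+1/m$ all have level at least $\kappa$.

Under each of them, with probability at least $3/4$, $\mathbf y$ lies in $B_0=B(\mathbf 0,1+2/m)$ and its squared distance from the line is at least $(1-\eta)(m-1)\sigma^2$. Integrating over $x$ gives

$$
\int_{B_0}q_{\mathbf v}(\mathbf y)\,d\mathbf y\ge\frac1{4m}\big(2\pi e^{1-\eta}\sigma^2\big)^{(m-1)/2}.
$$

Sum over all columns, and use $\sum_{\mathbf v}q_{\mathbf v}\le1$ and (19):

$$
\frac L{4m}\Big(\frac{2\pi e^{1-3\eta}}{\kappa^2m}\Big)^{(m-1)/2}\le e^2\Big(\frac{2\pi e}m\Big)^{m/2}.
$$

Thus $L\le Cm(\kappa e^{3\eta/2})^{m-1}$, which is false for large $m$. $\square$

The exponent $1/(m-K)$ is also correct for collections of linear models of higher dimension. Append $K-1$ rows, and add to every model $K-1$ regressors that span these rows and have unrestricted coefficients. An oracle or tuned selector can ignore the new rows. Both lower bounds use only $\sigma\le2$, and when the new coefficients are drawn from $\mathcal N(0,4-\sigma^2)$, the new rows carry no information.

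## VI. Conclusion

We have determined what an unknown noise level costs in model selection. For each collection of models and each sample size, the cost is described up to a constant by the Gaussian volume of the tubes around the wrong models. For linear regression, consistent selection needs asymptotically no extra signal strength on any design when $m\gg\ln\ln N$. When $(\ln\ln N)/(m-K)\to\lambda$, the worst-case factor is exactly $e^\lambda$. The exponential loss that an unknown variance can cause in ultra-high-dimensional prediction therefore has no counterpart in selection.

The results are relative to the thresholds for a known noise level, which we do not evaluate here. We have not optimized the constants in Theorem 1. The proofs use Gaussian noise, and the designs in Section V have columns of very different norms. Other noise laws, and the worst case among designs with equal column norms, remain to be studied.

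## VII. Appendix

We use the bound

$$
\operatorname{vol}B(\mathbf 0,x\sqrt d)\le(\sqrt{2\pi e}\,x)^d\quad\text{in }\mathbb R^d, \tag{19}
$$

which follows by integrating the $\mathcal N(\mathbf 0,x^2\mathbf I)$ density over the ball.

**Lemma 2.** *Let the tuned selector $\phi$ be reliable at level $\beta$.*

*(i) If $\mathbf u\in\mathcal M_{\mathcal I}$, $\mathbf u'\in\mathcal M_{\mathcal I'}$ and $\mathcal I\ne\mathcal I'$, then*

$$
\|\mathbf u-\mathbf u'\|_2\ge\sqrt{\ln(1/\delta)}\,\min\{b_{\mathcal I}(\mathbf u),b_{\mathcal I'}(\mathbf u')\}/\beta .
$$

*(ii) If $\sigma\le t$ and $b_{\mathcal S}(\boldsymbol\mu)\ge2\beta t$, then $\Pr_{\boldsymbol\mu,\sigma}\{\tilde\phi(\mathbf y,t)\ne\mathcal S\}\le\delta^{t^2/(16\sigma^2)}$.*

*Proof.* Consider two Gaussian laws with covariance $t^2\mathbf I$ and means $\Delta t$ apart. By the Bretagnolle–Huber inequality [23], the two error probabilities of any test between them sum to at least $\frac12e^{-\Delta^2/2}$.

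For (i), use $\phi(\cdot,t)$ as the test, for any $t$ with $\beta t\le\min\{b_{\mathcal I}(\mathbf u),b_{\mathcal I'}(\mathbf u')\}$. This gives $\Delta^2\ge2\ln(1/(4\delta))\ge\ln(1/\delta)$.

For (ii), let $f(\mathbf y)$ be the probability that $\phi(\mathbf y+t\mathbf w,2t)\ne\mathcal S$. An error of $\tilde\phi$ requires $f(\mathbf y)\ge1/2$. Since $\mathbb Ef(\mathbf y)\le\delta$, a median of $f(\mathbf y)$ is at most $2\delta$. Unless $f\equiv0$, the Neyman–Pearson lemma shows that $\Phi^{-1}\circ f$ is $1/t$-Lipschitz, as in [17].

Put $q=-\Phi^{-1}(2\delta)$. Gaussian concentration about the median [24] bounds the error probability by $e^{-q^2t^2/(2\sigma^2)}$. The testing inequality with $\Delta=2q$ gives $4\delta\ge\frac12e^{-2q^2}$. Hence $q^2\ge\frac18\ln(1/\delta)$, and (ii) follows. $\square$

**Lemma 3.** *For all $\mathcal I$, $\boldsymbol\mu\in\mathbb R^m$ and $t,h>0$,*

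$$
\Pr\nolimits_{\boldsymbol\mu,t}\{\operatorname{dist}(\mathbf y,\mathcal M_{\mathcal I})<ht\sqrt m\}\le C^mh^{m-K}.
$$

*Proof.* We may take $t=1$ and $h\le1$. For $n\ge1$, consider the part of the event on which $(n-1)\sqrt m\le\|\mathbf y-\boldsymbol\mu\|_2<n\sqrt m$. The relevant points of $\mathcal M_{\mathcal I}$ lie in $B(\boldsymbol\mu,(n+1)\sqrt m)$. So this part is covered by $D^m((n+1)/h)^K$ balls of radius $2h\sqrt m$. By (19), its probability is at most

$$
h^{m-K}\big[2\sqrt e\,D(n+1)e^{-(n-1)^2/2}\big]^m .
$$

Sum over $n$, using $\sum_na_n^m\le(\sum_na_n)^m$ for $a_n\ge0$. $\square$

**Lemma 4.** *For all $\mathcal I$, $\boldsymbol\mu\in\mathbb R^m$, $\sigma,\beta>0$ and $\kappa\ge1$,*

$$
\Pr\nolimits_{\boldsymbol\mu,\sigma}(E_{\mathcal I})\le C^m\kappa^{-(m-K)}\Pr\nolimits_{\boldsymbol\mu,3\sigma}\{\mathbf y\in T_{\mathcal I}(\beta,3\sigma)\}.
$$

*Proof.* Put $t=3\sigma$, and let $B_i=B(\mathbf u_i,r_i)$ be the Vitali balls of the tube, so that $r_i\le t\sqrt m$. Take $\mathbf y\in E_{\mathcal I}$, with $\mathbf u$ as in the definition of $E_{\mathcal I}$. Let $n\ge1$ satisfy $(n-1)t\sqrt m\le\|\mathbf y-\boldsymbol\mu\|_2<nt\sqrt m$. By (7) and the choice of the Vitali balls, some $i$ satisfies

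$$
\|\mathbf u-\mathbf u_i\|_2<3r_i,\qquad \kappa\|\mathbf y-\mathbf u\|_2\le n\sqrt m\,\tau(\mathbf u)\le2nr_i .
$$

Let $E_{i,n}$ collect the points $\mathbf y$ associated with this pair $(i,n)$.

Cover $\mathcal M_{\mathcal I}\cap B(\mathbf u_i,3r_i)$ by $D^m(3\kappa)^K$ balls of radius $r_i/\kappa$. The concentric balls of radius $3nr_i/\kappa$ cover $E_{i,n}$. Its outer volume is therefore at most

$$
(9Dn)^m\kappa^{-(m-K)}\operatorname{vol}B_i .
$$

On $E_{i,n}$, the density of $\Pr_{\boldsymbol\mu,\sigma}$ is at most $3^m(2\pi t^2)^{-m/2}e^{-9(n-1)^2m/2}$. If $E_{i,n}$ is not empty, every point of $B_i$ is within $(2n+4)t\sqrt m$ of $\boldsymbol\mu$. The density of $\Pr_{\boldsymbol\mu,t}$ on $B_i$ is then at least $(2\pi t^2)^{-m/2}e^{-2(n+2)^2m}$. Consequently,

$$
\Pr\nolimits_{\boldsymbol\mu,\sigma}(E_{\mathcal I})\le\kappa^{-(m-K)}\sum_{n\ge1}\Big[27Dn\,e^{2(n+2)^2-9(n-1)^2/2}\Big]^m\sum_i\Pr\nolimits_{\boldsymbol\mu,t}(B_i).
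$$

The sum over $n$ is at most $C^m$, and the $B_i$ are disjoint subsets of the tube. $\square$

**Lemma 5.** *Let $0<\tau\le t$ and $B=B(\mathbf u,\tau\sqrt m)$. Suppose that a rule $\hat{\mathcal I}$ returns $\mathcal I$ with probability at least $1-\delta$ under $\Pr_{\mathbf u,s}$, for every $s\le\tau/\theta$. Then, for every $\boldsymbol\mu\in\mathbb R^m$,*

$$
\Pr\nolimits_{\boldsymbol\mu,t}(5B)\le C^m\Pr\nolimits_{\boldsymbol\mu,2t}\{\mathbf y\in B,\ \hat{\mathcal I}=\mathcal I\}.
$$

*Proof.* Let $p=\Pr_{\mathbf u,\tau/2}\{\hat{\mathcal I}\ne\mathcal I\}$. If $\theta\le2$, then $p\le\delta$. Otherwise, the Kullback–Leibler divergence of $\Pr_{\mathbf u,\tau/2}$ from $\Pr_{\mathbf u,\tau/\theta}$ is at most $\frac m2(\theta^2/4-1)\le\frac18\ln(1/\delta)$. The data processing inequality then gives

$$
p\ln(1/\delta)\le\tfrac18\ln(1/\delta)+\ln2 .
$$

In both cases $p\le1/2$.

By Markov's inequality, $\Pr_{\mathbf u,\tau/2}(B)\ge3/4$. The density of $\Pr_{\mathbf u,\tau/2}$ is at most $\tau^{-m}$. Let $q(\mathbf y)$ be the probability that the rule returns $\mathcal I$ at $\mathbf y$. Using (19),

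$$
\int_Bq(\mathbf y)\,d\mathbf y\ge\frac{\tau^m}4\ge\frac{\operatorname{vol}(5B)}{4\cdot21^m}.
$$

For $\mathbf y\in B$ and $\mathbf y'\in5B$, we have $\|\mathbf y-\boldsymbol\mu\|_2^2\le2\|\mathbf y'-\boldsymbol\mu\|_2^2+72mt^2$. So the density of $\Pr_{\boldsymbol\mu,t}$ at $\mathbf y'$ is at most $(2e^9)^m$ times the density of $\Pr_{\boldsymbol\mu,2t}$ at $\mathbf y$. Combining the two bounds proves the lemma. $\square$
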